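# Zero asymptotic bias below a contamination threshold for Gaussian time series with exponentially decaying, non-zero correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

For independent observations, a fixed proportion of arbitrary outliers rules out consistent estimation, so robust procedures are judged by the size of their bias and by their breakdown point. We show that dependence removes this bias for a nonparametric class of processes. Let each observation of a stationary Gaussian series be replaced by an outlier, independently and with a common unknown probability $\epsilon$. The outlier sequence is arbitrary, provided it is independent of the series and of the replaced positions. Suppose the autocovariances decay exponentially and the series is not white noise. Then, below a positive contamination threshold depending on the autocovariances, the mean, the entire autocovariance function and $\epsilon$ are identified exactly among all stationary Gaussian processes. A single estimator recovers them at the rate $n^{-1/2+M/\ln(1/\epsilon)}$, uniformly over the outliers, where $M$ depends on the autocovariances. Conversely, a bias of order $\epsilon$ is unavoidable when the absolute autocorrelations sum to at most a small multiple of $\epsilon$. Thus white noise is the only member of the class that is biased at every contamination level. We also show that no functional of a fixed number of consecutive observations can remove the bias.

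## 1 Introduction

Much of robust inference rests on the gross-error model of Huber (1964), in which an observation follows $(1-\epsilon)G+\epsilon K$ with $K$ arbitrary. Two model distributions within total variation distance $\epsilon/(1-\epsilon)$ can be contaminated into the same distribution. In regular models, every estimator therefore has a worst-case bias of order at least $\epsilon$ (He and Simpson, 1993; Chen, Gao and Ren, 2018). The influence function describes the slope of this bias, and the breakdown point describes where it becomes uncontrolled.

The minimum density power divergence estimator (MDPDE) of Basu et al. (1998) has been studied from both points of view. Ghosh and Basu (2013) extended it to independent non-homogeneous data. Jana et al. (2025) bounded its breakdown point when all observations share one contamination probability but each has its own contaminating distribution. They proposed dependent data as the next case to examine. Before assessing a particular estimator there, one should know how much bias this kind of contamination forces on any estimator.

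For time series, such contamination is a case of the replacement model of Martin and Yohai (1986). Dependence is usually regarded as an additional obstacle, since one outlier spoils several residuals. Künsch (1984), Martin and Yohai (1991) and Muler, Peña and Yohai (2009) constructed estimators that limit the resulting bias. The error bounds of Alquier, Fermanian and Poignard (2026) also grow with the fraction of outliers. Bhatia et al. (2016) obtained consistency for autoregressions with additive outliers, but for a fraction that tends to zero.

Consistency at a fixed fraction is known in regression with uncontaminated covariates (Bhatia et al., 2016; Diakonikolas et al., 2026). In a time series, however, the lagged covariates are contaminated too. It is also known that dependence can identify mixtures that are otherwise unidentifiable (Gassiat, Cleynen and Robin, 2016). The closest result of this type is that of Lacour and Vandekerkhove (2026), where a process of known law is mixed with an independent and identically distributed (IID) sequence. Here the clean law is unknown, and the outliers may imitate any time series.

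In this paper we prove that the forced bias is exactly zero below a positive threshold, for every non-white stationary Gaussian process with exponentially decaying autocovariances. No Markov property or parametric form is needed, and the whole law is recovered.

The idea is to form a statistic from $k$ observations whose expectation under the true parameter is at most $\epsilon^k$ in modulus, whatever the outliers are. Its response to a change of the parameter can be of order $c^k$, with $c$ free of $\epsilon$. The main work is to arrange that this response keeps one sign for all values of the outliers, in each of infinitely many directions.

**Organization of the paper:** Section 2 describes the model and the estimator. Section 3 states the main results, Section 4 applies them to standard time series models, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Preliminary concepts

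### 2.1 The contamination model and the asymptotic bias

Let $X=(X_t)$ be a stationary Gaussian process with mean $\mu$ and autocovariance function $\gamma$, where $\gamma(0)>0$. We observe

$$Y_t=(1-Z_t)X_t+Z_tW_t,\qquad t=1,\dots,n. \tag{1}$$

The $Z_t$ are IID Bernoulli$(\epsilon)$, and the sequences $X$, $Z$ and $W$ are mutually independent. Nothing else is assumed about $W$. It may be deterministic, non-stationary or strongly dependent, and its law may depend on $n,\mu,\gamma$ and $\epsilon$. Independent $W_t\sim K_t$ give the contamination scheme of Jana et al. (2025).

We write $\theta=(\mu,\gamma,\epsilon)$ and

$$\|\theta-\theta'\|=\max\Big\{|\mu-\mu'|,\ \sup_{h\ge0}|\gamma(h)-\gamma'(h)|,\ |\epsilon-\epsilon'|\Big\}.$$

The *maximum asymptotic bias* of an estimator at $\theta$ is the infimum of all $b$ for which $\sup_W P(\text{error}>b)\to0$ as $n\to\infty$. It vanishes exactly when the estimator is consistent uniformly over the outliers.

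### 2.2 The minimum contamination estimator

For large $n$, put

$$L=\lceil(\ln n)^2\rceil,\qquad N=2L,\qquad \Delta_n=(\ln n)^5/\sqrt n .$$

Let $Q_n$ be the set of rationals with denominator at most $n$ and modulus at most $\ln n$. For $\xi\in\mathbb R^N$, define

$$\widehat\chi(\xi)=\frac1{n-N+1}\sum_{t=0}^{n-N}\exp\Big(\mathrm i\sum_{j=1}^N\xi_jY_{t+j}\Big).$$

Let $\chi(\xi;\theta',\nu)$ be the characteristic function of $(Y_1,\dots,Y_N)$ under (1), with parameter $\theta'$ and $(W_1,\dots,W_N)\sim\nu$. Call $\theta'$ *compatible* if $|\mu'|\le n/2$, the autocovariance function $\gamma'$ vanishes beyond lag $L$, and some probability measure $\nu$ satisfies

$$\max_{\xi\in Q_n^N}|\widehat\chi(\xi)-\chi(\xi;\theta',\nu)|\le\Delta_n .$$

Compatible points always exist, since one may take $\epsilon'=1$. The estimator $\widehat\theta_n=(\widehat\mu,\widehat\gamma,\widehat\epsilon)$ is any compatible point whose contamination proportion is within $1/n$ of the infimum. Fitting with the least possible contamination is an idea of Rudas, Clogg and Lindsay (1994). The estimator uses no knowledge of $\epsilon$ or of the decay rate of $\gamma$.

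## 3 Asymptotic bias analysis under the dependent setup

We use two assumptions on the true process.

**(B1)** $\gamma(h)\ne0$ for some $h\ge1$.

**(B2)** $|\gamma(h)|=O(e^{-\lambda h})$ for some $\lambda>0$.

Assumption (B1) excludes only white noise. Assumption (B2) says that the spectral density is real analytic; it is allowed to have zeros. The first theorem places neither restriction on the competing process. It is proved in Appendix A.3.

**Theorem 3.1.** *Under (B1) and (B2), there is $\epsilon_0>0$, depending only on $\gamma$, with the following property. Let $X'$ be any stationary Gaussian process, with mean $\mu'$ and autocovariance $\gamma'$. Let $Y$ and $Y'$ arise from $X$ and $X'$ through (1), with proportions $\epsilon,\epsilon'\le\epsilon_0$ and arbitrary outlier sequences. If $(Y_t)_{t\ge1}$ and $(Y'_t)_{t\ge1}$ have the same law, then $\mu=\mu'$, $\gamma=\gamma'$ and $\epsilon=\epsilon'$.*

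Since $W$ need not be stationary, one path does not reveal the law of $Y$. The next theorem, also proved in Appendix A.3, shows that one path still suffices for $\theta$.

**Theorem 3.2.** *Under (B1) and (B2), there are $\epsilon_0>0$ and $M<\infty$, depending only on $\gamma$, such that for every $\mu$ and every $\bar\epsilon\in(0,\epsilon_0]$,*

$$\sup_{0\le\epsilon\le\bar\epsilon}\ \sup_W\ P\Big(\|\widehat\theta_n-\theta\|>n^{-1/2+M/\ln(1/\bar\epsilon)}\Big)\longrightarrow0 .$$

*The constants can be chosen so that the exponent is negative. In particular, $\widehat\theta_n$ has zero maximum asymptotic bias for every $\epsilon\le\epsilon_0$.*

The threshold must depend on the strength of the correlations. The following converse does not need (B2).

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. Suppose that $0<\epsilon<1$,*

$$\sum_{h\ge1}|\gamma(h)|\le c\,\epsilon\,\gamma(0)\qquad\text{and}\qquad|\mu'-\mu|\le c\,\epsilon\sqrt{\gamma(0)} .$$

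*Then, for every $n$, there are outlier sequences for which $(Y_1,\dots,Y_n)$ has the same law under $(\mu,\gamma,\epsilon)$ and under $(\mu',\gamma,\epsilon)$.*

In this situation, every estimator of the mean has maximum asymptotic bias at least $|\mu'-\mu|/2$ at one of the two points. Together, Theorems 3.2 and 3.3 give a dichotomy.

**Corollary 3.3.1.** *Let $\gamma$ satisfy (B2). The following are equivalent: (i) for some $\epsilon\in(0,1)$, some estimator of the mean has zero maximum asymptotic bias at $(\mu,\gamma,\epsilon)$ for all $\mu$; (ii) the process is not white noise.*

The estimator of Section 2.2 examines stretches of growing length. This is necessary, however strong the dependence may be.

**Theorem 3.4.** *Let $\gamma$ satisfy (B2) and let $m\ge1$. There is $c=c(\gamma,m)>0$ such that the following holds whenever $0<\epsilon<1$ and $|\mu'-\mu|\le c\,\epsilon^m$. For every $n$, there are outlier sequences for which any $m$ consecutive observations have the same law under $(\mu,\gamma,\epsilon)$ and under $(\mu',\gamma,\epsilon)$.*

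Theorems 3.3 and 3.4 are proved in Appendix A.4.

## 4 Applications to time series models

### 4.1 Spectral density estimation

Assume (B1) and (B2), and let $\epsilon\le\bar\epsilon\le\epsilon_0$. Consider the spectral density estimator $(2\pi)^{-1}\sum_{|h|\le L}\widehat\gamma(h)e^{-\mathrm ih\omega}$. Its uniform error is at most

$$(2L+1)\|\widehat\theta_n-\theta\|+O(e^{-\lambda L}).$$

The whole spectral density is thus recovered at the rate of Theorem 3.2, up to a factor $(\ln n)^2$.

### 4.2 ARMA models and the MDPDE

Every stationary Gaussian ARMA process satisfies (B2), including pure and non-invertible moving averages. Theorem 3.2 applies to all of them except white noise, and the orders need not be known. For an autoregression of order $p$, the Yule–Walker map is smooth. Applied to $\widehat\gamma$, it estimates the coefficients and the innovation variance at the same rate.

For comparison, the MDPDE built from the conditional densities of this autoregression minimizes an average of functions of $(Y_{t-p},\dots,Y_t)$. Its functional depends only on the law of $p+1$ consecutive observations. By Theorem 3.4, it takes the same value at two contaminated processes whose clean means differ by $c\,\epsilon^{p+1}$. Its worst-case bias is therefore positive for every $\epsilon>0$ and every tuning parameter. The same holds for any other functional of a fixed window.

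## 5 Conclusion

Within the Gaussian processes satisfying (B2), a bias at every level of replacement contamination is peculiar to independent observations. For all the other processes, the complete law can be recovered from one contaminated path when $\epsilon$ is small enough.

Several limitations remain. The proofs use IID outlier positions, outlier values independent of the clean series, and exponential decay. The threshold they provide is very small, is not uniform in $\gamma$, and does not match the bound of Theorem 3.3. We have not shown that the rate is optimal, and we give no efficient algorithm. The exact threshold and the case of polynomially decaying correlations are open.

## Appendix A: Proof of the results

### A.1 Preliminary tools

The first lemma is a standard bound for polymer models (Kotecký and Preiss, 1986; Dobrushin, 1996).

**Lemma A.1.** *Let $z(B)$ be real numbers indexed by the non-empty subsets of a finite set $I$, with $\sum_{B\ni i}2^{|B|}|z(B)|\le1$ for all $i$. For $S\subseteq I$, let $\Xi(S)$ be the sum of $\prod z(B)$ over all collections of disjoint subsets of $S$, the empty collection contributing $1$. Then $\Xi(S)>0$, and $\frac12\le\Xi(S)/\Xi(S\setminus\{i\})\le\frac32$ for $i\in S$.*

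*Proof.* We have $\Xi(S)=\Xi(S\setminus\{i\})+\sum_{i\in B\subseteq S}z(B)\Xi(S\setminus B)$. By induction on $|S|$, $0<\Xi(S\setminus B)\le2^{|B|-1}\Xi(S\setminus\{i\})$. So the last sum has modulus at most $\frac12\Xi(S\setminus\{i\})$. ∎

**A factorization.** Fix a finite set $I$ of times and bounded real functions $f_i$, $i\in I$. We compute with polynomials in commuting variables $x_i$ subject to $x_i^2=0$. Write $x^A=\prod_{i\in A}x_i$, and let $[x^A]$ extract its coefficient. Let $\kappa_\theta(A)$ be the joint cumulant of $f_i(X_i)$, $i\in A$, and put

$$\Psi_\theta=\sum_{\emptyset\ne A\subseteq I}(1-\epsilon)^{|A|}\kappa_\theta(A)x^A .$$

The moment–cumulant formula reads $E\prod_i\{1+(1-\epsilon)x_if_i(X_i)\}=e^{\Psi_\theta}$. Because $x_i^2=0$, the average of $1+x_if_i(Y_i)$ over $Z_i$ equals $\{1+(1-\epsilon)x_if_i(X_i)\}\{1+\epsilon x_if_i(W_i)\}$. Hence

$$E\Big[\prod_i\{1+x_if_i(Y_i)\}\Bigm|W\Big]=e^{\Psi_\theta}\prod_i\{1+\epsilon x_if_i(W_i)\}. \tag{2}$$

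For the true parameter $\theta$, define

$$T_I(y)=[x^I]\,e^{-\Psi_\theta}\prod_i\{1+x_if_i(y_i)\}.$$

This is a Wick product (see Avram and Taqqu, 1987) with the cumulants discounted by powers of $1-\epsilon$. If $Y'$ has parameter $\theta'$ and outliers $W'$, then (2) gives

$$E[T_I(Y')\mid W']=[x^I]\,e^{\Psi_{\theta'}-\Psi_\theta}\prod_i(1+x_iv_i),\qquad v_i=\epsilon'f_i(W_i'). \tag{3}$$

When $\theta'=\theta$, this is exactly $\prod_iv_i$.

**The diagram formula.** We shall take $f_i(y)=\bar f_i(u_i(y-\mu))$, where $\bar f_i$ is cosine or sine. Expanding the off-diagonal factors of the Gaussian characteristic function in power series, and taking the logarithm, gives the classical formula

$$\kappa_{\theta'}(A)=\sum_G\ \prod_{i\in A}u_i^{\deg i}\,e^{-u_i^2\gamma'(0)/2}\,\bar f_i\Big(u_i(\mu'-\mu)+\frac\pi2\deg i\Big)\prod_{i<l}\frac{\gamma'(l-i)^{n_{il}}}{n_{il}!}. \tag{4}$$

Here $G$ runs over the connected multigraphs on $A$ without self-loops, and $n_{il}$ is the number of edges joining $i$ and $l$. The series converges absolutely, and it defines $\Psi_{\theta'}$ for complex parameters as well.

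### A.2 A separation inequality

In this subsection $M$ denotes constants depending only on $\gamma$, and $C$ denotes absolute constants. Both may increase from line to line.

We fix a sufficiently small absolute constant $\tau_0$, and then a sufficiently small absolute constant $\sigma\le(\tau_0/18)^4$. The constants $C$ and those implied by $O(\cdot)$ do not depend on these choices. Put $\eta=\sigma^2/4$. By Appendix B, there is a lag $d\ge1$ with

$$\rho:=|\gamma(d)|>0,\qquad|\gamma(jd)|\le\rho\,\eta^{j-1}\quad(j\ge1). \tag{5}$$

Fix a rational $u_0>0$ with $u_0^2\rho\in[\tau_0/18,\tau_0/9]$.

**Proposition A.2.** *There are $M$, $k_0$ and $\epsilon_1>0$, depending only on $\gamma$, with the following property. Let $Y,Y'$ follow (1) with parameters $\theta,\theta'$, where $\epsilon,\epsilon'\le\bar\epsilon\le\epsilon_1$, and put $\delta=\|\theta-\theta'\|$. Let $k\ge k_0$ and $1\le L\le\infty$. Let $D$ be the supremum of the absolute difference between the joint characteristic functions of $Y$ and $Y'$, over times $1\le t\le2kd+L$ and frequencies in*

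$$\{0,\pm u_0,\pm2u_0,\pm3u_0\}\cup\{\pm1/q:\ q\in\mathbb N,\ q\le M^k\}.$$

*Put $\delta_{>L}=\sup_{h>L}|\gamma(h)-\gamma'(h)|$, which is $0$ if $L=\infty$. Then*

$$\delta\le M^k\big(D+\delta_{>L}+\delta^2+\bar\epsilon^{\,k/2}\big). \tag{6}$$

*Proof.* We may assume $k\delta\le1/2$, since otherwise $\delta\le2k\delta^2$.

**Step 1: linearization.** Every test used below has the form $T=\sum_I\alpha_IT_I$, with $\sum_I|\alpha_I|\le2^k$ and $k/2\le|I|\le2k$. All the times in $I$, except at most one, differ by multiples of $d$.

Let $\theta_z=\theta+z(\theta'-\theta)$ for complex $z$ with $|z|\delta\le1/k$. By (5), $\sum_{i<l}u_iu_l|\gamma_z(l-i)|\le Mk$. The coefficients of $e^{\pm\Psi_{\theta_z}}$ are sums as in (4) over all multigraphs, with a sign for each component. Their absolute values therefore add up to at most $M^k$.

This has two consequences. First, $|ET(Y)-ET(Y')|\le M^kD$. Second, by Cauchy's estimate, (3) differs from its first-order Taylor expansion at $z=0$ by at most $M^k\delta^2$.

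Let a dot denote the derivative at $z=0$, and define the *signal*

$$\mathcal S(v)=\sum_I\alpha_I\sum_{\emptyset\ne A\subseteq I}\big([x^A]\dot\Psi\big)\prod_{i\in I\setminus A}v_i .$$

It is linear in $\dot\theta=\theta'-\theta$, and $|\mathcal S|\le M^k\|\dot\theta\|$. From now on we set $\dot\gamma(h)=0$ for $h>L$, which changes $\mathcal S$ by at most $M^k\delta_{>L}$. The zeroth-order terms in (3) are at most $\bar\epsilon^{\,k/2}$ in modulus. Hence, with the expectation taken over $W'$,

$$|E\,\mathcal S(v)|\le\beta:=M^k\big(D+\delta_{>L}+\delta^2+\bar\epsilon^{\,k/2}\big). \tag{7}$$

It suffices to show that $\|\dot\theta\|\le M^k\beta$. We do this with tests whose main term has the same sign for all real $v$ with $|v_i|\le\bar\epsilon$. Averaging over $W'$ cannot cancel such a term.

**Step 2: chains and their diagrams.** Each test uses one frequency $u\in\{u_0,2u_0,3u_0\}$. Put

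$$\tau=u^2\rho,\qquad\Lambda=(1-\epsilon)e^{-u^2\gamma(0)/2},\qquad J(j)=-u^2\gamma(jd).$$

Thus $|J(1)|=\tau$ and $|J(j)|\le\tau\eta^{j-1}$. Choose $\epsilon_1\le1/2$ so that $|v_i|/\Lambda\le\sigma$. Normalize the perturbation by

$$a=\frac{\dot\epsilon}{1-\epsilon},\qquad b_0=\frac{\dot\gamma(0)}\rho,\qquad b_1=\frac{\dot\mu}{\sqrt\rho},\qquad c_j=\frac{\dot\gamma(jd)}{\gamma(d)} .$$

Then $\dot\Lambda/\Lambda=-a-\tau b_0/2$ and $\dot J(j)=J(1)c_j$. Let

$$\delta_0=\max\Big\{|a|,|b_0|,|b_1|,\sup_{j\ge1}|c_j|\Big\},\qquad\delta_1=\sup_{j\ge2}|c_j|,\qquad\delta_2=\sup_{j>k/4}|c_j| .$$

A *chain* consists of $k$ times at spacing $d$, relabelled as sites $1,\dots,k$. Interior sites carry cosines. Each end carries a sine or a cosine.

For a given $j$ with $2\le j\le k/4$, we also use the chain *with runs*. Put

$$P_r=\{(2r-1)j,\dots,2rj\},\qquad 1\le r\le\lfloor(k-j)/(2j)\rfloor ,$$

and call the $j-1$ interior sites of $P_r$ the $r$-th run. The test is the sum of the $T_I$ obtained by omitting any collection of whole runs, with a coefficient $8\tau\Lambda$ for each omitted site. These coefficients are fixed at $z=0$. Without runs, the test is simply $T_I$ for the whole chain.

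After division by $\Lambda^k$, the undifferentiated version of $\mathcal S$ is, by (4), a sum over *diagrams*. A diagram is a connected multigraph on a set $A$ of *present* sites. An edge of lag $jd$ has weight $J(j)$, with the factorials of (4) for repeated edges. Every other site is either omitted, with weight $8\tau$, or is a *hole*, with weight $v_i/\Lambda$. A diagram contributes only if its sites of odd degree are exactly the present sines. It then carries a sign depending only on their number. This is the parity constraint familiar from random currents (Aizenman, 1982).

In $\mathcal S$ itself, each diagram has one *mark*. The mark is one of the following:

- an edge, with weight $\dot J$;
- a factor $\dot\Lambda/\Lambda$ at a present site;
- a *stub*, with weight $u\dot\mu=\sqrt\tau\,b_1$, which adds one to the degree of its site.

An edge *crosses* the gaps between consecutive sites that lie between its endpoints. Their number is its *span*. The edge is *long* if its span is at least 2, and *short* otherwise.

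To estimate sums, multiply the weight of each unmarked edge by $2^{\text{span}}$. A short edge then has modulus $2\tau$, and a long edge of span $p$ has modulus at most $\sigma^p$. We assign these factors to the gaps as *costs*. A gap crossed by an unmarked long edge costs at most $\sigma$. Any other gap costs $(2\tau)^n$, where $n$ is its number of unmarked short edges. A hole costs at most $\sigma$, an omitted site costs $8\tau$, and a mark costs the modulus of its weight.

On $\ell$ sites, the sum of $\prod_e2^{-n_e\,\mathrm{span}(e)}/n_e!$ over all multigraphs is at most $e^\ell$. There are at most $C^\ell$ choices of holes, omissions and mark. This gives the **counting rule**: a family of diagrams on $\ell$ sites, each with product of costs at most $x$, has total absolute weight at most $C^\ell x$.

**Step 3: basic estimates.** Let $R_i$ be the sum of the weights of the unmarked diagrams in which $1$ and $i$ are present and are the only sites of odd degree. For $i=1$, no site has odd degree. Write $R=R_k$ and $[k]=\{1,\dots,k\}$.

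In $R$, every gap is crossed an odd number of times. Call a gap *plain* if no long edge crosses it. Summing over the short edges of a plain gap gives $s=\sinh J(1)$. Cutting at the plain gaps splits the diagram into connected pieces, which can be chosen independently of each other. An omitted run always lies within one piece, and a one-site piece has weight $1$.

For an interval $P$ of $\ell\ge2$ sites, let $\omega(P)$ be the total weight of the pieces on $P$, divided by $s^{\ell-1}$. Every gap of such a piece costs at most $\sigma$, so $|\omega(P)|\le(C\sigma/\tau)^{\ell-1}$. Lemma A.1 applies with $z=\omega$, and

$$R=s^{k-1}\,\Xi([k]),\qquad|R|\ge\tau^{k-1}2^{-k}. \tag{8}$$

In particular, **the sign of $R$ does not depend on $v$**.

Next consider $R_i$ with $i<k$, without runs. Cut at the last plain gap to the left of $i$, if there is one. The final piece has $p\ge k-i$ gaps, and each can be given a cost of at most $4\tau^2$. Indeed, those to the left of $i$ are crossed by long edges. Those to the right are crossed an even number of times, and an uncrossed gap can be charged to the hole that follows it. By the counting rule and Lemma A.1, these diagrams contribute at most $(C\tau)^p|R|$. Summing over $i$ and $p$,

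$$\sum_{i<k}|R_i|\le C\tau|R| . \tag{9}$$

Two cruder bounds hold with or without runs. The total absolute weight of the marked diagrams is at most

$$C^k|b_1|\,|R|\quad\text{for those with a stub,} \tag{10}$$

$$C^k\big(\tau^{k/4-1}\delta_0+\delta_2\big)|R|\quad\text{for those with no sine present.} \tag{11}$$

To see this, note that an uncrossed gap has all present sites on one side. Charge it to its endpoint on the other side, which is a hole or is omitted. In (10), every gap then costs at most $8\tau$, and (8) gives the bound.

In (11) there is no stub, and every gap is crossed an even number of times. So a gap crossed by the marked edge is also crossed by an unmarked edge, and again every gap costs at most $8\tau$. A marked edge of span greater than $k/4$ costs at most $\delta_2$. For any other mark, at least $k/4-1$ gaps lie outside the $P_r$ and are not crossed by a marked edge. Each of these costs at most $4\tau^2$. This proves (11).

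**Step 4: very long lags.** Choose $j>k/4$ with $|c_j|\ge\delta_2/2$. Here and below, a test is needed only when the relevant supremum is positive, so the chosen lag is at most $L$. Take two chains without runs, separated by a central gap of lag $jd$, with sines only at the two outer ends.

Consider first the diagrams in which the marked edge is the only edge crossing the central gap. By parity, both sines are present. Up to a fixed sign, these diagrams sum to

$$\sum_{i,l=1}^k\dot J\big(j+(k-i)+(k-l)\big)R_iR'_l,$$

where $R'_l$ refers to the second chain read from right to left. By (8) and (9), this has a fixed sign and modulus at least $\delta_2(\tau/C)^{2k}$.

In every other diagram, either an unmarked edge crosses the central gap or one chain consists entirely of holes. The first case yields an additional factor $\eta^{j-1}\le\sigma^{k/4}$, for $k\ge8$. The second yields $\sigma^k$. These diagrams total at most $C^k\sigma^{k/4}\delta_0$. By (7),

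$$\delta_2\le M^k\beta+(C\sigma^{1/4}\tau^{-2})^k\delta_0 . \tag{12}$$

**Step 5: the mean.** Take a chain without runs, with a sine only at site $1$. If that site is present, parity forces the mark to be a stub. By (9), these diagrams sum to $\pm\sqrt\tau\,b_1R\,\{1+O(\tau)\}$. The others are covered by (11). Thus (7) and (8) give

$$|b_1|\le M^k\beta+C^k\tau^{-1/2}\big(\tau^{k/4-1}\delta_0+\delta_2\big).$$

Combine this with (12). If $\tau_0$ and then $\sigma$ are small enough, then for the constant $C$ in (10) and (11),

$$C^k\big(|b_1|+\delta_2+\tau^{k/4-1}\delta_0\big)\le M^k\beta+o(1)\,\delta_0 . \tag{13}$$

Here and below, $o(1)$ depends only on $k$ and the absolute constants, and tends to zero as $k\to\infty$.

**Step 6: the proportion, the variance and the multiples of $d$.** Take a chain with sines at both ends, with or without runs. The diagrams lacking a sine are covered by (10), (11) and (13). The others add up, apart from a fixed sign, to the derivative of $\Lambda^kR$. By (8), this derivative divided by $\Lambda^kR$ is

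$$k\frac{\dot\Lambda}\Lambda+(k-1)\frac{\dot s}s+\sum_P\dot\omega(P)\frac{\Xi([k]\setminus P)}{\Xi([k])}. \tag{14}$$

The first two terms equal $kF(\tau)+O(\delta_0)$, where

$$F(\tau)=-a-\tfrac12\tau b_0+(\tau\coth\tau)\,c_1 .$$

The ratio in (14) is at most $2^\ell$, where $\ell=|P|$. We split the terms of $\dot\omega(P)$ into three groups.

*(a) No long edge is marked.* This group includes the derivatives of the normalizing powers of $s$ and $\Lambda$. Every gap still costs at most $\sigma$, so the contribution to (14) is $O(k\sigma\delta_0/\tau)$.

In the other two groups a long edge is marked, so $\ell\ge3$. Call a gap of $P$ *empty* if no unmarked edge crosses it. A gap not crossed by an unmarked long edge must be crossed by the marked edge. By parity, it then has an even number of short edges. Hence each non-empty gap costs at most $4\tau^2$.

The marked edge passes over all the empty gaps, so a present site between two of them would be disconnected from it. Therefore the empty gaps are consecutive, and the sites between them are holes or are omitted.

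*(b) No omitted site lies between empty gaps.* The holes then pay for all the empty gaps but one. These terms of $\dot\omega(P)$ total at most

$$C^\ell\,\tau\delta_1\,\tau^{2(\ell-2)}\tau^{-(\ell-1)}=C^\ell\tau^{\ell-2}\delta_1 .$$

Their contribution to (14) is $O(k\tau\delta_1)$.

*(c) An omitted run, say the $r$-th, lies between empty gaps.* If $P=P_r$, the only such diagram is one marked edge joining the ends of $P_r$. It contributes $\pm c_jU_r$ to (14), with a sign free of $r$ and $v$, where

$$U_r=(8\tau)^{j-1}\,\tau\,|s|^{-j}\,\frac{\Xi([k]\setminus P_r)}{\Xi([k])}\ \ge\ 8^{j-1}(1.1)^{-j}\Big(\frac23\Big)^{j+1}\ \ge\ \frac j2 .$$

There are at least $k/(8j)$ runs, so $U:=\sum_rU_r\ge k/16$.

Now let $P$ have $p\ge1$ gaps outside $P_r$. The empty gaps among them are as numerous as the sites, outside the $r$-th run, that lie between empty gaps. At least half of those sites are holes, because runs have $j-1$ sites and are separated by $j+1$ sites. Since $\sigma\le\tau^4$, each of the $p$ gaps can be given a cost of at most $4\tau^2$.

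Apply the counting rule to the $p+2$ sites outside the run. Use also $\Xi([k]\setminus P)\le2^p\,\Xi([k]\setminus P_r)$, and note that there are at most $p+1$ such intervals $P$. Their contribution is at most $(C\tau)^p\delta_1U_r$. Summing over $p$ and $r$ gives $O(\tau\delta_1U)$.

Put $\mathcal E=M^k\beta+\{\sigma/\tau_0+o(1)\}\delta_0$, and let $U=0$ when there are no runs. We have shown that, for every $v$,

$$\pm\frac{\mathcal S(v)}{\Lambda^kR}=kF(\tau)\pm c_jU+O\big(\tau\delta_1(k+U)+k\mathcal E\big). \tag{15}$$

Without runs, (7), (8) and (15) give

$$|F(\tau)|\le C(\tau\delta_1+\mathcal E). \tag{16}$$

Next choose $j\ge2$ with $|c_j|\ge\delta_1/2$. If $j>k/4$, then $\delta_1\le C\mathcal E$ by (13). Otherwise use the runs for this $j$, and insert (16) in (15). Since $U\ge k/16$ and $\tau_0$ is small, the term $c_jU$ absorbs all errors of order $\tau\delta_1(k+U)$. What remains of it has a fixed sign and modulus at least $k\delta_1/64$. By (7), again $\delta_1\le C\mathcal E$.

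Now (16) gives $|F(\tau)|\le C\mathcal E$ at each of the three frequencies. The function $\tau\coth\tau$ is strictly convex, so the three vectors $(1,\tau,\tau\coth\tau)$ are linearly independent. By compactness, this holds uniformly over the permitted range of $u_0^2\rho$. Hence $|a|+|b_0|+|c_1|\le C(\tau_0)\mathcal E$.

Together with (13), this gives $\delta_0\le C(\tau_0)\mathcal E$. Taking $\sigma$ small and then $k_0$ large, we obtain

$$\delta_0\le M^k\beta . \tag{17}$$

**Step 7: the remaining lags.** Let $\delta_3$ be the supremum of $|\dot\gamma(h)|$ over the lags not divisible by $d$, and choose such an $h$ with $|\dot\gamma(h)|\ge\delta_3/2$. To the chain of Step 5, add one site, $h$ time units after site $k$, carrying $\sin((y-\mu)/q)$.

Marks other than edges at the new site contribute at most $M^k\delta_0$ to $\mathcal S$. The diagrams in which the marked edge is the only edge at the new site contribute

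$$\pm\frac uq\,(1-\epsilon)\,e^{-\gamma(0)/(2q^2)}\,\Lambda^k\sum_{i=1}^k\dot\gamma\big(h+(k-i)d\big)R_i .$$

By (8) and (9), this has a fixed sign and modulus at least $M^{-k}\delta_3/q$. The remaining diagrams have at least two edges at the new site, and total at most $M^k\delta_3/q^2$.

Take $q=\lceil2M^{2k}\rceil$, which is permitted once the constant in the statement is enlarged. Then (7) and (17) give $\delta_3\le M^k\beta$. Thus $\|\dot\theta\|\le M^k\beta$, and (6) follows. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

**An iteration.** Let $\Delta\ge0$, and let $k_1$ be the first $k\ge k_0$ with $\bar\epsilon^{\,k/2}\le\Delta$. Put $k_1=\infty$ if $\Delta=0$. Suppose that

$$\delta\le M^k(\Delta+\delta^2+\bar\epsilon^{\,k/2})\quad(k_0\le k\le k_1),\qquad M^{k_0}\delta\le\tfrac12,\qquad M^3\bar\epsilon^{\,1/2}\le\tfrac18 .$$

If $M^k\delta\le1/2$, then $\delta\le2M^k(\Delta+\bar\epsilon^{\,k/2})$. For $k<k_1$, this implies $M^{k+1}\delta\le4M(M^2\bar\epsilon^{\,1/2})^k\le1/2$. By induction,

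$$\delta=0\ \text{ if }\Delta=0,\qquad\delta\le4M^{k_1}\Delta\ \text{ if }\Delta>0. \tag{18}$$

**Proof of Theorem 3.1.** Let $\bar\epsilon=\epsilon_0$ be small. Contamination changes a bivariate characteristic function by at most $4\bar\epsilon$. So the univariate and bivariate characteristic functions of $X$ and $X'$ differ by at most $8\bar\epsilon$.

For $X$, their moduli at the frequencies $1$ and $(1,1)$ are $e^{-\gamma(0)/2}$ and $e^{-\gamma(0)-\gamma(h)}$. Both are at least $e^{-2\gamma(0)}$. Hence $\sup_h|\gamma(h)-\gamma'(h)|\le M\bar\epsilon$. Comparing phases gives $|e^{\mathrm i\xi(\mu'-\mu)}-1|\le M\bar\epsilon$ for all $\xi\in[0,1]$, so $|\mu'-\mu|\le M\bar\epsilon$.

Thus $\delta\le M\bar\epsilon$, and the conditions of the iteration hold when $\epsilon_0$ is small. Proposition A.2 applies with $L=\infty$ and $D=0$, and (18) gives $\delta=0$. ∎

**Proof of Theorem 3.2.** Condition on $W=w$, and let $\nu_w$ be the empirical law of the windows of length $N$ in $w$. By the stationarity of $(X,Z)$, we have $E\widehat\chi(\xi)=\chi(\xi;\theta,\nu_w)$.

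We use two standard inequalities (Boucheron, Lugosi and Massart, 2013, Theorems 5.6 and 6.2). An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\ell^2)}$. For a function of $n$ independent variables that changes by at most $b$ when one variable changes, the bound is $2e^{-2x^2/(nb^2)}$.

Fix $\xi\in Q_n^N$. Given $Z$, the statistic $\widehat\chi(\xi)$ is Lipschitz in $(X_1,\dots,X_n)$ with constant $2N\ln n/\sqrt n$. The covariance matrix of this vector has norm at most $\sum_{h\in\mathbb Z}|\gamma(h)|$. Changing one $Z_t$ changes $E[\widehat\chi(\xi)\mid Z]$ by at most $4N/n$. Treating real and imaginary parts separately, we get

$$P\big(|\widehat\chi(\xi)-\chi(\xi;\theta,\nu_w)|>\Delta_n/2\big)\le8\exp\{-(\ln n)^4/M\}.$$

Since $\ln|Q_n^N|=O((\ln n)^3)$, all these deviations are at most $\Delta_n/2$ with probability tending to one, uniformly in $w$ and $\epsilon$. We work on this event.

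Truncate $\gamma$ after lag $L$, and add $2\sum_{h>L}|\gamma(h)|$ at lag zero. The result has a non-negative spectral density, so it is an autocovariance function. The change in $\chi$ is $O(N^2(\ln n)^2e^{-\lambda L})=o(\Delta_n)$. A compatible point with proportion $\epsilon$ therefore exists, and $\widehat\epsilon\le\epsilon+1/n\le2\bar\epsilon$ for large $n$.

The true and fitted characteristic functions differ by at most $2\Delta_n$ on $Q_n^N$. Also $\delta_{>L}\le\Delta_n$ for large $n$. As in the preceding proof, $\delta:=\|\widehat\theta_n-\theta\|\le M(\bar\epsilon+\Delta_n)$. For the mean, the frequencies $j/n$, $1\le j\le n$, suffice, because $|\widehat\mu-\mu|\le n$.

Apply the iteration with $2\bar\epsilon$ in place of $\bar\epsilon$ and with $\Delta=3\Delta_n$. Then

$$k_1\le k_0+1+\frac{\ln n}{\ln(1/(2\bar\epsilon))}.$$

For small $\epsilon_0$ and large $n$, we have $M^{k_1}\le n$ and $2k_1d+L\le N$. So all the frequencies and times required by Proposition A.2 are available for $k\le k_1$. By (18),

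$$\delta\le12\,M^{k_0+1}(\ln n)^5\,n^{-1/2+\ln M/\ln(1/(2\bar\epsilon))}.$$

Enlarging the constant in the exponent absorbs the other factors. Decreasing $\epsilon_0$ then makes the exponent negative. ∎

### A.4 Proofs of Theorems 3.3 and 3.4

We may take $\mu=0$, $\gamma(0)=1$ and $|\mu'|\le1$. In both theorems, the finite covariance matrices of $X$ are non-singular, since $X$ has a spectral density.

For $B\subseteq\{1,\dots,n\}$, let $\kappa_B(y_B)$ be the *cumulant density* of $X$. Its integral against $\prod_{i\in B}f_i(y_i)$ is the joint cumulant of the $f_i(X_i)$. Let $\kappa'_B$ be its translate by $\mu'$ in every coordinate. For $B$ in a family $\mathcal B$ chosen below, put

$$\zeta_B=\Big(\frac{1-\epsilon}\epsilon\Big)^{|B|}(\kappa_B-\kappa'_B),$$

and put $\zeta_B=0$ for other $B$. Each $\zeta_B$ integrates to zero in each coordinate.

Let $g$ be the standard Cauchy density, and write $g_B=\prod_{i\in B}g(y_i)$. Suppose that

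$$\sum_{B\ni t}2^{|B|}\,\|\zeta_B/g_B\|_\infty\le1\qquad\text{for all }t. \tag{19}$$

Let $W$ be IID with density $g$. Let $W'$ have density $\Xi\cdot\prod_tg(y_t)$, where $\Xi$ is formed as in Lemma A.1 from $z(B)=\zeta_B/g_B$. This function is positive by that lemma, and it integrates to one.

Integrating out coordinates removes every term involving them. Consequently the cumulant densities of $W'$ are those of $W$ plus $\zeta_B$. By (2), a cumulant of $Y$ on $B$ is $(1-\epsilon)^{|B|}$ times that of $X$, plus $\epsilon^{|B|}$ times that of $W$. The two contaminated processes therefore have equal cumulants on every $B\in\mathcal B$, for all bounded $f_i$. It remains to choose $\mathcal B$ and check (19).

**Proof of Theorem 3.4.** Let $\mathcal B$ consist of the sets contained in $m$ consecutive times. Each time belongs to at most $m2^m$ of them. Each $\kappa_B$ is a finite combination of non-singular Gaussian densities, so $|\kappa_B-\kappa'_B|\le C(\gamma,m)|\mu'|\,g_B$. Thus (19) holds when $|\mu'|\le c\,\epsilon^m$. Equality of all cumulants within a window gives equality of its laws. ∎

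**Proof of Theorem 3.3.** Let $\mathcal B$ contain all non-empty sets, and put $\Gamma=\sum_{h\ge1}|\gamma(h)|$. We may assume $\Gamma\le1/64$. Let $\phi$ be the standard normal density and $H_p$ the probabilists' Hermite polynomials. The diagram formula takes the form

$$\kappa_B(y)=\sum_{G\text{ connected}}\ \prod_{i\in B}(\phi H_{\deg i})(y_i)\prod_{i<l}\frac{\gamma(l-i)^{n_{il}}}{n_{il}!}.$$

This is checked by taking Fourier transforms, and the bounds below give absolute convergence.

Cramér's inequality (Abramowitz and Stegun, 1964, 22.14.17) gives $|\phi H_p(y)|\le\sqrt{p!}\,e^{-y^2/4}$. Also $(\phi H_p)'=-\phi H_{p+1}$, and $\sqrt{(p+1)!}\le4^pE|V|^p$ for a standard normal $V$. Let the $V_i$ be IID standard normal, and put $a_{il}=16|\gamma(l-i)V_iV_l|$. Every connected multigraph contains a spanning tree, so

$$\Big\|\frac{\kappa_B-\kappa'_B}{g_B}\Big\|_\infty\le|\mu'|\,C^{|B|}\,E\Big[\exp\Big(\sum_{i<l}a_{il}\Big)\sum_{\text{trees on }B}\ \prod_{\text{edges}}a_{il}\Big].$$

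Here $\sum_{i<l}a_{il}\le\frac14\sum_iV_i^2$. Root each tree at $t$. A vertex with $p$ children contributes $E[|V|^{\deg}e^{V^2/4}]\le C^{p+1}p!$, and the factor $p!$ counts the orderings of those children.

There are at most $4^{b-1}$ ordered rooted trees with $b$ vertices. For each, the sum of $\prod|\gamma|$ over the positions of the non-root vertices is at most $(2\Gamma)^{b-1}$. The left side of (19) is therefore at most

$$|\mu'|\sum_{b\ge1}(C/\epsilon)^b\,\Gamma^{b-1}.$$

This is at most $1$ when $\Gamma\le c\epsilon$ and $|\mu'|\le c\epsilon$, for a small absolute $c$. All cumulants of the two samples then agree, and so do their laws. ∎

## Appendix B: Verification of condition (5)

Assume (B1) and (B2), and fix $\eta\in(0,1)$. If $\gamma$ has finite support, take $d$ to be the largest lag with $\gamma(d)\ne0$.

Otherwise, choose $h_0\ge1$ with $e^{-\lambda h_0/2}\le\eta$. The sequence $e^{\lambda h/2}|\gamma(h)|$ tends to zero and is not eventually zero. It therefore attains a positive maximum over $h\ge h_0$ at some $d$. For every $j\ge1$,

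$$|\gamma(jd)|\le e^{-\lambda(j-1)d/2}|\gamma(d)|\le\eta^{j-1}|\gamma(d)| .$$
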